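# Counting the Multiplications in the Fast Reciprocal General Root Algorithm: One Magic Constant versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Day's Fast Reciprocal General Root algorithm approximates $x^{-a/b}$ by forming a coarse value from the bits of $x$ and one magic constant, and then refining it with polynomials. This paper determines how many multiplications are needed when the refinement may be any sequence of additions, subtractions and multiplications. We keep Day's setting of exact arithmetic on all positive reals, apply the bit manipulation only to $x$, and take $a/b$ in lowest terms between $1/10$ and $10$, with $b$ large.

For relative error $1/b$, Day's iterated algorithm needs $(1+o(1))\Delta(a+b)$ multiplications, where $\Delta=0.08607\ldots$ is the peak error of the piecewise linear logarithm. The best program with one magic constant needs $\Delta b/2+O(\log^2 b)$. With one constant, the algorithm can therefore be improved by an asymptotic factor of $2(1+a/b)$ and no more. A second magic constant gives an exponential saving: the cost of error $\epsilon$ becomes $\Theta(\min\{1/\epsilon,\log b\})$ for every $\epsilon$ between $1/b$ and a small absolute constant.

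## 1 Introduction

The fast reciprocal square root algorithm obtains a first guess at $x^{-1/2}$ from an integer shift and a subtraction from a "magic constant", and improves the guess with a few multiplications. Day [2023] extended it to every power $x^{-a/b}$ and found the optimal constants for any prescribed degrees of the refinement polynomials.

Optimal constants do not settle whether the computation has the best form. A different first guess, or a differently organised refinement, might reach the same accuracy at lower cost. Nor is it evident how the cost depends on the exponent. A low-degree refinement step takes only $O(\log b)$ multiplications, which suggests that large denominators are cheap.

We show that, in Day's setting of exact arithmetic on all $x>0$, they are expensive. With one magic constant, any refinement built from $+$, $-$ and $\times$ needs a number of multiplications linear in $b$, even to reach an error of 2.9%. For small errors we find the exact coefficient of $b$ and a program which attains it. We then show that a second magic constant, costing one more integer addition, reduces the cost to $O(\log b)$ at error $1/b$, and we prove a matching lower bound. The precise statements are Theorem 1 in Section 6 and Theorem 2 in Section 7.

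## 2 Related Work

The piecewise linear logarithm and its peak error $\Delta$ go back to Mitchell [1962]. Blinn [1997] described its use for coarse approximations to general powers. Constants for the reciprocal square root were optimised by Lomont [2003], Moroz et al. [2016] and Walczyk et al. [2018], among others. Moroz et al. [2021] use several magic constants for square roots, switching between them according to the argument.

The closest work is Day [2023], from which we take the setting and the auxiliary variable $z$. Day proves optimality within a fixed form of refinement. We know of no earlier lower bound for arbitrary refinements, or analysis of the cost as $b$ grows.

Roots on bounded intervals can also be approximated without bit manipulation. Gawlik and Nakatsukasa [2019] use composite rational functions, and Dong and Sawin [2026] use polynomial iterations in two variables.

Several of our tools are classical. Bounding multiplications through degree is standard; see Kung [1973]. Scaled quadratic maps which multiply small arguments by nearly four underlie the accelerated matrix inversion of Pan and Schreiber [1991]. The use of $3w^2-2w^3$ to push a number towards 0 or 1 is the purification step of McWeeny [1960].

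## 3 Standard algorithm

Throughout, $\lg$ denotes $\log_2$, and
$$\theta=\frac ab,\qquad \gcd(a,b)=1,\qquad b\ge4,\qquad \frac1{10}\le\theta\le10 .$$
All implied constants are absolute.

The *pseudolog* $L(x)$ agrees with $\lg x$ at powers of two and is linear between them. Writing $\{t\}$ for the fractional part, its inverse is
$$L^{-1}(t)=2^{t+\delta(t)},\qquad \delta(t)=\lg(1+\{t\})-\{t\}. \tag{1}$$
The function $\delta$ is continuous, has period 1, is concave on $[0,1]$, and has Lipschitz constant less than $\frac12$. Its minimum is 0 and its maximum is
$$\Delta=\lg\frac{2}{e\ln2}=0.0860713\ldots$$
Every real number is within $1/(2n)$ of any given coset of $\frac1n\mathbb Z$. Hence on each such coset
$$\min n\delta\le\tfrac14,\qquad \max n\delta\ge n\Delta-\tfrac14 . \tag{2}$$

Put $X=L(x)$. A *coarse approximation* with slope $\alpha$ and magic constant $c$ is
$$y=L^{-1}(Y),\qquad Y=c+\alpha X .$$
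The Fast Reciprocal General Root (FRGR) algorithm starts from such a value $y_0$ with $\alpha=-\theta$, and performs one or more steps
$$z_i=x^ay_i^b,\qquad y_{i+1}=y_i\,p_i(z_i). \tag{3}$$
Here $p_i$ is the polynomial of a chosen degree with least peak relative error as an approximation to $z^{-1/b}$ on the range of $z_i$.

We compare this with a much larger class. A *$k$-constant program* forms $k$ coarse approximations from $x$, with arbitrary real slopes and constants. It then performs a fixed sequence of exact additions, subtractions and multiplications on these values, $x$, and real constants. Its *cost* $m$ is the number of multiplications in that sequence. It *has error $\epsilon$*, where $\epsilon<1$, if its output $P$ satisfies
$$|1-x^\theta P|\le\epsilon\quad\text{for all }x>0 .$$
We also write $\omega=\lg\frac{1+\epsilon}{1-\epsilon}$.

The output is a polynomial of degree at most $2^m$ in $x$ and the coarse approximations. Our lower bounds for these programs use only this fact, so they hold even if multiplications by constants are free.

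We cite two results.

- **Markov's inequality** [Borwein and Erdélyi 1995, §5.1]. If a real polynomial of degree at most $d$ varies by at most $W$ on an interval of length $\ell$, its derivative there is at most $d^2W/\ell$ in magnitude.
- **Addition chains** [Brauer 1939]. A $b$th power can be formed with $(1+o(1))\lg b$ multiplications.

## 4 Analysis of a single magic constant

### 4.1 Discarding terms of the wrong weight

Consider any $k$-constant program with error $\epsilon$. Give the monomial $x^{v_0}y_1^{v_1}\cdots y_k^{v_k}$ the *weight* $v_0+\sum_l\alpha_lv_l$. Let $P_w(X)$ be the sum of the terms of $P$ of weight $w$, regarded as a function of $X$.

By Dirichlet's approximation theorem there is a sequence of integers $N\to\infty$ along which every $N\alpha_l$ tends to 0 modulo 1. Along this sequence, (1) gives
$$2^{\mp wN}P_w(X\pm N)\to P_w(X).$$
Let $w$ be the largest weight for which $P_w$ is not identically zero, and choose $X$ with $P_w(X)\ne0$. Then $2^{-wN}P(X+N)$ has a non-zero limit. The error bound keeps $2^{\theta N}P(X+N)$ between positive constants, so $w=-\theta$. The same argument with $X-N$ applies to the smallest weight.

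We may therefore discard all monomials whose weight is not $-\theta$. This neither changes the output nor raises the degree.

### 4.2 The range of $z$

Now let $k=1$. Let $x^iy^j$ be the remaining monomial with least $j$. Since $i+j\alpha=-\theta$, we have $j\ge1$, and $\alpha=-a'/b'$ for coprime positive integers $a',b'$. The equation $ja'b=b'(ib+a)$ shows that $b\mid b'$ and $b'\mid jb$.

Put $z=x^{a'}y^{b'}$. Every other monomial is $x^iy^j$ times a power of $z$, so
$$x^\theta P=z^\gamma q(z),\qquad \gamma=\frac j{b'}\ge\frac1b,\qquad \deg q\le\frac{2^m}{b}. \tag{4}$$

By (1),
$$\lg z=b'c+a'\delta(X)+b'\delta(Y).$$
This is continuous and periodic in $X$, so its values fill an interval, whose length we call $R$. When $X$ is fixed modulo 1, $Y$ runs modulo 1 through a coset of $\frac1{b'}\mathbb Z$. Applying (2) first with $\delta(X)=0$ and then with $\delta(X)=\Delta$, we obtain
$$(a'+b')\Delta-\tfrac12\le R\le(a'+b')\Delta . \tag{5}$$
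Thus $z_{\max}/z_{\min}$ is exponentially large in $b$, whatever slope and constant are chosen.

### 4.3 A lower bound

Suppose that $\gamma\ge1/b$ and that $q$ has degree at most $d$, where $d\ge1$. Suppose also that $z^\gamma q(z)$ is positive and varies by a factor of at most $2^\omega$ while $\lg z$ covers an interval of length $R$. We claim that
$$R\le(b+1)\omega+2\lg d+\lg b+2 . \tag{6}$$

Rescale so that $1\le z^\gamma q(z)\le2^\omega$ on $[1,2^R]$, and put $z_*=2^{1+b\omega}$. If $z_*\ge2^R$, then (6) is immediate. Otherwise
$$q(1)\ge1,\qquad q(z_*)\le2^{-1/b}\le1-\frac1{2b}.$$
Since $0<q\le2^\omega$ on the whole interval, Markov's inequality gives
$$\frac1{2b}\le d^2\,2^\omega\,\frac{z_*-1}{2^R-1}\le d^2\,2^{\omega-R}z_* ,$$
which is (6).

Apply this to (4). If $q$ is constant, then $R\le b\omega$ directly. Otherwise (6) gives $R\le(b+1)\omega+2m-\lg b+2$. As $b\ge4$, both cases give $2m\ge R-(b+1)\omega$. By (5),
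$$m\ge\frac{(a'+b')\Delta-(b+1)\omega}{2}-\frac14 . \tag{7}$$

In effect, each multiplication can deal with at most two bits of the range of $z$. We now construct a program which achieves this rate.

### 4.4 Three building blocks

**Exponential.** Let $H\ge2$ and $|t|\le H$, and let $N$ be the least power of two with $N\ge H^3$. Define
$$\mathrm{EXP}(t)=(1+t\ln2/N)^N .$$
Since $|\ln(1+u)-u|\le u^2$ for $|u|\le\frac12$, this is within a factor $2^{1/H}$ of $2^t$. It takes $O(\log H)$ operations.

**Rough logarithm.** For an integer $H$ and $2^{-H}\le w\le1$,
$$\sum_{i=0}^H(1-w)^{2^i}=-\lg w+O(1).$$
Indeed, a term with $2^iw\le1$ is within $2^iw$ of 1, and any other term is at most $\exp(-2^iw)$. These errors have bounded sum. After scaling, we obtain a routine $\mathrm{LOG}(w)=\lg w+O(1)$ on any prescribed interval with endpoint ratio $2^H$. It takes $O(H)$ operations, and its error does not depend on $H$.

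**Newton steps.** Suppose $y>0$ and $z=x^{a'}y^b\le1$, where $a'=O(b)$. Replacing $y$ by $y(1+(1-z)/b)$ replaces $z$ by a number between $z(2-z)$ and $ze^{1-z}\le1$. The new value of $1-z$ is thus at most the square of the old one.

Consequently, if $z$ starts between two positive absolute constants, one scaling and $O(\log b)$ steps give an underestimate of $x^{-a'/b}$ with relative error at most $2^{-b}/a$. This takes $O(\log^2b)$ operations.

### 4.5 A logarithm at two bits per multiplication

The routine LOG spends one multiplication on each bit of range. We can halve this. Let $n\ge2$ and $z=4^{-t}$, where $\frac12\le t\le n$. Put $h=1/(2n)$ and $\lambda=4(1-h)$, and iterate
$$u_0=z,\qquad u_{k+1}=\lambda u_k(1-u_k)\quad(0\le k<n).$$
In the variable $w_k=\lambda(u_k-\frac12)$, a step reads $w_{k+1}=\lambda(\lambda-2)/4-w_k^2$. It therefore takes one multiplication, and $\lambda u_k$ is recovered by one addition. For $k>n$ we define $u_k=1$.

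The map sends $[h,1-h]$ into itself. It multiplies any $u<h$ by at least $4(1-h)^2$, and no $u$ by more than 4. Since $(1-h)^{2n}\ge\frac14\ge h$, we have
$$h\min(1,4^{k-t})\le u_k\le\min(1,4^{k-t})\qquad(k\ge0). \tag{8}$$

The sequence thus grows until about step $t$, and afterwards stays away from zero. To locate that step, we form, for powers of two $J\le n$, the sums
$$V_J=\sum_{j=0}^{\lceil n/J\rceil}2^{-j}u_{jJ}.$$
Horner's rule, with each doubling done by addition, gives $V_J$ in $O(n/J)$ additions and one multiplication by a constant. These sums satisfy
$$\frac1{4n}\,2^{-t/J}\le V_J\le4\cdot2^{-t/J}. \tag{9}$$
The lower bound comes from the term $j=\lceil t/J\rceil$. For the upper bound, the terms with $j\ge t/J$ total at most $2\cdot2^{-t/J}$. By (8), a term with $j<t/J$ is at most $2^{-t/J}2^{-(2J-1)(t/J-j)}$, and these also total at most $2\cdot2^{-t/J}$.

Each $V_J$ determines $t$ to within $O(J\log n)$. Algorithm 1 reads them from coarse to fine, stopping at a power of two $K\le n$.

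**Algorithm 1: Fast rough logarithm**

```
function FASTLOG(z, n, K)
    compute u_0, ..., u_n
    τ = 0
    for J = 2^floor(lg n), ..., 2K, K
        τ = τ − J · LOG(V_J · EXP(τ/J))
    return LOG(z · EXP(2τ)) − 2τ
```

Let $C$ bound the error of LOG, and put $\Lambda=\lg n+3+C$. We show by induction that $|\tau-t|\le2J\Lambda$ on entering the pass for $J$. This holds initially, since $t\le n\le2J$.

By (9), the argument of LOG in that pass has binary logarithm within $\lg n+3$ of $(\tau-t)/J$. It therefore lies in $[2^{-3\Lambda},2^{3\Lambda}]$, and the calls to LOG and EXP take $O(\log n)$ operations. The update leaves $|\tau-t|\le J\Lambda$, as the next pass requires.

In the last line the argument of LOG is $2^{2(\tau-t)+O(1)}$. That line takes $O(K\log n)$ operations and returns $-2t+O(1)=\lg z+O(1)$.

With $K=1$, the number of multiplications is
$$n+O(\log^2n). \tag{10}$$
If instead we count all instructions, with a fused multiply-add as one, the total is $n+O(n/K+K\log n+\log^2n)$. A suitable $K$ makes this $n+O(\sqrt{n\log n})$.

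### 4.6 Attaining the lower bound

Take slope $-a'/b$ with $a'=1$ or $a'=a$, and let $z=x^{a'}y^b$. By (5), a constant multiple of $z$ lies in $[4^{-n},\frac12]$ with $n=(a'+b)\Delta/2+O(1)$. Algorithm 1 supplies $\ell=\lg z+O(1)$.

Set $\tilde y=y\,\mathrm{EXP}(-\ell/b)$, with $H$ of order $b$. Then $x^{a'}\tilde y^b=2^{O(1)}$, so the Newton steps apply. If $a'=1$, we finally raise the result to the power $a$. In either case we obtain $x^{-\theta}$ with error $2^{-b}$, at cost
$$\tfrac12(a'+b)\Delta+O(\log^2b). \tag{11}$$

## 5 Multiple iterations

We next find the cost of the iteration (3), for $2^{-b}\le\epsilon\le1/b$. We allow any number of steps and any degrees. Each $z_i$ is formed from $x$ and $y_i$, and each $p_i$ is evaluated by Horner's rule, possibly after rescaling to a monic polynomial as in Day [2023, §8].

Let $R_i$ be the length of the range of $\lg z_i$. We have $z_{i+1}=z_ip_i(z_i)^b$, and the minimax polynomial minimises $R_{i+1}$ among positive polynomials of the permitted degree. In particular $R_{i+1}\le R_i\le(a+b)\Delta\le b$.

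**Lower bound.** A step of degree 0 does not change $R_i$. A step of degree $d\ge1$ uses at least $\lg b$ multiplications for $z_i$, and at least $d$ more for $y_{i+1}$. Applying (6) with $R_{i+1}/b$ in place of $\omega$, and using $2\lg d\le d+1$, we find
$$R_i-R_{i+1}\le\lg b+d+4 .$$
The final range has length at most $b\omega$. Summing over the steps and using (5) gives
$$m\ge\frac{\lg b+1}{\lg b+5}\left((a+b)\Delta-b\omega-\tfrac12\right). \tag{12}$$

**Upper bound.** Linear steps attain this asymptotically. Suppose $R=R_i\ge6$, and put $h=R/4$. Scale so that $z\in[h2^{-R},h]$, and consider $p(z)=1-z/b$. As $z/b\le\frac14$,
$$z4^{-z}\le zp(z)^b\le ze^{-z}\le1/e .$$
The left side is log-concave, and is at least $h2^{-R-1}$ at both endpoints. The new endpoint ratio is therefore below $3\cdot2^R/R$. So the minimax linear step reduces $R$ by at least $\lg(R/3)\ge1$.

Each such step costs $(1+o(1))\lg b$, once $x^a$ is known. While $R\ge b/\lg^2b$, it also gains $(1-o(1))\lg b$. At most $b/\lg^2b$ further steps bring $R$ below 6. Another $O(\log b)$ steps finish, since a minimax step is at least as good as a Newton step. The total cost is $(1+o(1))(a+b)\Delta$.

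## 6 Main result

Let $M_k$ be the least cost of a $k$-constant program with error $\epsilon$. Let $M_1^*$ be the least cost for one constant when the slope must be $-a/b$, as in FRGR. Let $M_{\rm it}$ be the least cost of the iteration of Section 5. Combining (7), (11) and Section 5, and noting that $a'+b'\ge b+1$, we have proved the following.

**Theorem 1.** *Let $a/b\in[\frac1{10},10]$ be in lowest terms, with $b\ge4$. For the programs of Section 3 and every $\epsilon<1$,*
$$M_1\ge\tfrac12(b+1)(\Delta-\omega)-\tfrac14 .$$
*Uniformly for $2^{-b}\le\epsilon\le1/b$, as $b\to\infty$,*
$$\begin{aligned}
M_{\rm it}&=(1+o(1))\,\Delta(a+b),\\
M_1^*&=\tfrac12\Delta(a+b)+O(\log^2b),\\
M_1&=\tfrac12\Delta b+O(\log^2b).
\end{aligned}$$

The first bound is linear in $b$ for each fixed $\epsilon\le0.029$, since then $\omega<\Delta$. The ratio $M_{\rm it}/M_1$ is asymptotic to $2(1+a/b)$. The factor 2 comes from reorganising the refinement, and the factor $1+a/b$ from changing the slope. By the last remark of Section 4.5, the same leading terms for $M_1$ and $M_1^*$ hold for the total instruction count when fused multiply-add is available.

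## 7 The use of a second magic constant

### 7.1 Logarithmic cost

Put $T=-X/b$, and form
$$y_1=L^{-1}(T),\qquad y_2=L^{-1}(-T).$$
These share the same integer division. With $\mu=\{T\}$ we have $y_1y_2=(1+\mu)(2-\mu)/2$, and hence
$$\sigma:=9-8y_1y_2=(2\mu-1)^2 .$$
Their product thus reveals the mantissa of $y_1$, up to a reflection.

Our aim is to approximate $2^T$, because $x(2^T)^b=2^{\delta(X)}$ lies in the short interval $[1,2^\Delta]$. By (1),
$$2^T=y_1G(2\mu-1),\qquad G(s)=\frac{2^{(3+s)/2}}{3+s}.$$
So, with $s=\sqrt\sigma$, the number $2^T$ is one of
$$A=y_1G(-s),\qquad B=y_1G(s).$$
The function $\ln(B/A)=s\ln2-\ln\frac{3+s}{3-s}$ is concave on $[0,1]$ and zero at both ends. Also $2^{-\Delta}\le G\le1$ on $[-1,1]$. Hence $1\le B/A\le2^\Delta<1.07$.

**Computing the candidates.** Iterate $r_{i+1}=r_i(3-\sigma r_i^2)/2$ from $r_0=1$. For $s>0$, the numbers $e_i=sr_i$ lie in $(0,1]$ and satisfy
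$$\frac{1-e_{i+1}}{e_{i+1}}=\frac{2-e_i-e_i^2}{3-e_i^2}\cdot\frac{1-e_i}{e_i}\le\frac23\cdot\frac{1-e_i}{e_i}.$$
It follows that
$$0\le s-\sigma r_i\le(2/3)^i, \tag{13}$$
and this also holds for $s=0$. The Taylor series of $G$ has radius of convergence 3. So $O(\log b)$ operations give approximations $\hat A,\hat B$ with relative error at most $1/(100b)$.

**Choosing between them.** Algorithm 2 makes the choice without branching. Its polynomial $p$ is the Taylor polynomial of $z^{-1/b}$ about 1, of degree $N$.

**Algorithm 2: Reciprocal root with two magic constants**

```
function FRGR2(x, a, b)
    T = −L(x)/b
    y1 = L⁻¹(T);  y2 = L⁻¹(−T)
    compute Â and B̂ from y1 and σ = 9 − 8·y1·y2
    w = 0.9 · x · Â^b
    repeat ceil(lg lg b) times:  w = w²(3 − 2w)
    y = B̂ + w(Â − B̂)
    z = x · y^b
    return (y · p(z))^a
```

The initial value $w_0$ of $w$ satisfies
$$0.89\,(A/2^T)^b\le w_0\le(A/2^T)^b\le1 .$$
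The map $S(w)=w^2(3-2w)$ preserves $[0,1]$. It satisfies $1-S(w)\le3(1-w)^2$, and $S(w)\le w$ for $w\le\frac12$. The latter shows that the final value always obeys $w\le2w_0$. Put $y^*=wA+(1-w)B$. There are two cases.

- If $2^T=A$, then $3(1-w_0)\le\frac12$, so finally $1-w\le1/b$. Hence $1\le y^*/A\le1+0.07/b$.
- If $2^T=B$, write $A/B=e^{-\beta}$. Then $0\le1-y^*/B\le2\beta e^{-b\beta}\le0.74/b$.

In the second case the test may fail to separate the candidates, but only when they are so close that either will do.

The computed $y$ has relative error at most $1/(100b)$ with respect to $y^*$. Therefore
$$1-\frac{0.75}b\le\frac y{2^T}\le1+\frac{0.09}b,\qquad 0.4\le z\le1.2 .$$
In the expansion of $z^{-1/b}$ in powers of $1-z$, every coefficient after the first lies in $(0,1/b]$. So $yp(z)$ approximates $x^{-1/b}$ with relative error at most $3(0.6)^{N+1}/b$. The returned value has error at most
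$$\exp\!\left(3\theta\,(0.6)^{N+1}\right)-1 . \tag{14}$$
This proves that $M_2=O(\log b+\log(1/\epsilon))$.

### 7.2 Cost independent of the denominator

For moderate accuracy we can remove the dependence on $b$ altogether. Let $k\ge2$ be an integer and $h=\lceil k\theta\rceil$. Take $y_1,y_2$ with slopes $k\theta-h$ and $-\theta$, and with both constants $c$ equal to zero. Then $z=x^hy_1y_2^k$ satisfies
$$\lg z=h\delta(X)+\delta(Y_1)+k\delta(Y_2)=O(k),$$
$$\lg\left(x^\theta y_2z^{-1/k}\right)=-\frac{(h-k\theta)\delta(X)+\delta(Y_1)}k=O(1/k).$$
Thus $y_2\,\mathrm{EXP}(-\mathrm{LOG}(z)/k)$, with $H$ of order $k$ in both routines, has error $O(1/k)$ and cost $O(k)$. This proves that $M_2=O(1/\epsilon)$.

### 7.3 Optimality

Appendix A shows that the better of these two constructions is optimal up to a constant factor.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ with the following property. If $a/b\in[\frac1{10},10]$ is in lowest terms and $1/b\le\epsilon\le\epsilon_0$, then for the programs of Section 3,*
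$$M_2=\Theta\big(\min\{1/\epsilon,\ \log b\}\big).$$

## 8 Results

### 8.1 A numerical instance

The transfer function of the SMPTE ST 2084 video standard involves $x^{1305/8192}$, which FRGR would compute as $x\cdot x^{-6887/8192}$. For $a=6887$, $b=8192$ and $\epsilon=10^{-3}$, our bounds give the following costs in the model of Section 3.

| Class of program | Multiplications | Source |
|---|---|---|
| Iterated FRGR | at least 991 | (12) |
| Any refinement of the FRGR coarse value | at least 637 | (7) |
| Any program with one magic constant | at least 341 | Theorem 1 |
| Algorithm 2 | at most 201 | below |

For the last row, take $i=31$ in (13), degree 14 for $G$, and $N=15$. We have $|G'/G|<0.154$ on $[-1,1]$, and the $n$th Taylor coefficient of $G$ has magnitude at most $\frac83\,3^{-n}$. The candidates therefore have relative error below $9\times10^{-7}<1/(100b)$, and (14) is below $10^{-3}$.

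The multiplications number 2 for $\sigma$, 95 for $s$, 30 for the candidates, 15 for $w_0$, 9 for $y$, 14 for $z$, 16 for $yp(z)$, and 20 for the final power.

### 8.2 Scope of the bounds

The results concern exact arithmetic and large $b$. We have not analysed rounding or overflow, and we claim no improvement for square or cube roots. Programs which divide, branch, mask bits or manipulate the bits of intermediate values lie outside the model.

The lower bound for arbitrary one-constant programs needs the unbounded domain. If $x$ is confined to $[1,2^W]$, then $L^{-1}(X/W)=1+X/W$ makes $X$ itself available. EXP and Newton steps then reach error $2^{-b}$ at cost $O(\log W+\log^2b)$.

For outputs of the form $y\,q(z)$ with the FRGR slope, which include all iterations (3), a bounded domain suffices. The full range of $z$ occurs on $[1,2^b]$. When $a<b$, the interval $[1,2^{\lceil b/a\rceil}]$ already gives $R\ge(b-a)\Delta$ in (6), because $Y$ then covers a whole period of $\delta$.

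## References

- Blinn, J. F. 1997. Floating-point tricks. *IEEE Computer Graphics and Applications* 17(4).
- Borwein, P. and Erdélyi, T. 1995. *Polynomials and Polynomial Inequalities*. Springer.
- Brauer, A. 1939. On addition chains. *Bull. Amer. Math. Soc.* 45.
- Day, M. 2023. Generalising the fast reciprocal square root algorithm. arXiv:2307.15600.
- Dong, Y. and Sawin, W. 2026. Muon$^p$: Muon with fractional spectral powers. arXiv:2606.13867.
- Gawlik, E. S. and Nakatsukasa, Y. 2019. Approximating the $p$th root by composite rational functions. arXiv:1906.11326.
- Kung, H. T. 1973. A bound on the multiplicative efficiency of iteration. *J. Comput. System Sci.* 7.
- Lomont, C. 2003. Fast inverse square root. Technical report.
- McWeeny, R. 1960. Some recent advances in density matrix theory. *Rev. Mod. Phys.* 32.
- Mitchell, J. N. 1962. Computer multiplication and division using binary logarithms. *IRE Trans. Electronic Computers* EC-11.
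- Moroz, L. V. et al. 2016. Fast calculation of inverse square root with the use of magic constant – analytical approach. arXiv:1603.04483.
- Moroz, L. V., Samotyy, V. V. and Horyachyy, O. Y. 2021. Modified fast inverse square root and square root approximation algorithms: the method of switching magic constants. *Computation* 9, 21.
- Pan, V. and Schreiber, R. 1991. An improved Newton iteration for the generalized inverse of a matrix, with applications. *SIAM J. Sci. Stat. Comput.* 12.
- Walczyk, C. J., Moroz, L. V. and Cieśliński, J. L. 2018. Improving the accuracy of the fast inverse square root algorithm. arXiv:1802.06302.

## Appendix A: Lower bound for two magic constants

Consider a 2-constant program of cost $m$, and put $D=2^m$. If $D^8>b$, then $m>\frac18\lg b$ and we are done. So assume $D^8\le b$, and replace $\epsilon$ by $\max(\epsilon,b^{-1/2})\le\sqrt{\epsilon_0}$. We then have
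$$D^4/b\le\epsilon .$$
It suffices to prove $m=\Omega(1/\epsilon)$ for this new $\epsilon$. We take $\epsilon_0$ small enough for each step below, which also makes $b$ large.

Write $\boldsymbol\alpha=(1,\alpha_1,\alpha_2)$ and $\Phi(X)=(X,Y_1,Y_2)$, with coordinates numbered $0,1,2$. We call the image of $\Phi$ the *orbit*. By Section 4.1, every exponent vector $v$ of the output satisfies $v\cdot\boldsymbol\alpha=-\theta$. Put $g(v)=v+(\theta,0,0)$, and apply $\delta$ to vectors coordinatewise. By (1), for suitable coefficients $p_v$,
$$x^\theta P=Q(\Phi(X)),\qquad Q(\varphi)=\sum_vp_v\,2^{g(v)\cdot\delta(\varphi)} .$$
The function $Q$ is periodic modulo $\mathbb Z^3$, and $|Q-1|\le\epsilon$ on the orbit.

### A.1 The exponent vectors span a line

Suppose first that there is only one monomial. Its vector $g$ is non-negative, and its positive entries are at least $\frac1{10}$. Among the coordinates with $g_l>0$, let $A\ge1$ be the largest absolute slope.

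Between consecutive integer crossings of that coordinate, each of the other coordinates with $g_l>0$ crosses an integer at most once. So there is an $X$-interval of length $1/(3A)$ with no such crossing in its interior. As $\delta''<-\frac13$, the second derivative of $\lg Q(\Phi(X))$ there is at most $-A^2/30$. Hence $\lg Q$ varies by at least $1/2160$, which is impossible for small $\epsilon$.

Suppose next that the pairs $(v_1,v_2)$ are not collinear. Differences then give two independent relations $n_1\alpha_1+n_2\alpha_2\in\mathbb Z$ with integers $|n_l|\le D$. By Cramer's rule, $\alpha_1$ and $\alpha_2$ have a common denominator at most $2D^2$. Then $b\le2D^2$, a contradiction.

The vectors $v$ therefore span a line. Let $r$ be its primitive integer direction, so that $r\cdot\boldsymbol\alpha=0$ and $|r_l|\le D$. By exchanging $y_1,y_2$ and changing the sign of $r$, we may assume $r_2\ge\max(1,|r_1|)$. Fix one exponent vector $v$, and put $g=g(v)$. Then
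$$Q(\varphi)=2^{g\cdot\delta(\varphi)}\,q\big(2^{r\cdot\delta(\varphi)}\big), \tag{15}$$
where $q$ is a Laurent polynomial with exponents in $[-D,D]$.

Let $N$ be the cross product $r\times v$. From $r\cdot\boldsymbol\alpha=0$ and $v\cdot\boldsymbol\alpha=-\theta$ we obtain
$$\alpha_1N_0-N_1=r_2\theta . \tag{16}$$
Since $r_2<b$, the right side is not an integer. Hence
$$N_0=r_1v_2-r_2v_1\ne0 . \tag{17}$$

### A.2 Extending the error bound off the orbit

Define
$$\Sigma=\{\varphi:\ r\cdot(\varphi-\Phi(0))\in\mathbb Z\},\qquad \mathbf e=(0,1,-r_1/r_2).$$
Let $\varphi\in\Sigma$. As $r$ is primitive, there is $n\in\mathbb Z^3$ with $\varphi+n-\Phi(0)$ perpendicular to $r$. The plane perpendicular to $r$ is spanned by $\boldsymbol\alpha$ and $\mathbf e$. So $\varphi+\tau\mathbf e+n$ lies on the orbit for some $\tau$.

Adding to $n$ an integer vector $n'$ perpendicular to $r$ changes $\tau$ by $\alpha_1n'_0-n'_1$. For $n'=(0,-r_2,r_1)$ this is $r_2$, and for $n'=N$ it is $r_2\theta$ by (16). These two numbers generate $(r_2/b)\mathbb Z$. Thus $\varphi+\tau\mathbf e$ lies on the orbit modulo $\mathbb Z^3$ for all $\tau$ in an arithmetic progression of difference at most $D/b$.

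Call $\varphi\in\Sigma$ *regular* if $\varphi_1$ or $\varphi_2$ is at distance at least $\frac1{25}$ from the integers. We claim that
$$Q(\varphi)=1+O(\epsilon)\quad\text{for regular }\varphi. \tag{18}$$

For $|\tau|<\frac1{25}$, the coordinates of $\varphi+\tau\mathbf e$ make at most one integer crossing between them. So there is an interval $I$ of length $1/(25D)$, with an endpoint at 0, whose interior contains none. On $I$, equation (1) gives
$$Q(\varphi+\tau\mathbf e)=2^{-\kappa\tau}H(\tau),$$
where $H$ is a polynomial of degree at most $D$. Here $\kappa=v\cdot\mathbf e$ is the same for all monomials, and $|\kappa|\le D$.

At points of the progression in $I$ we have $|H|\le2$. Let $\|H\|$ be the maximum of $|H|$ on $I$. Markov's inequality gives $|H'|\le50D^3\|H\|$, so
$$\|H\|\le2+50(D^4/b)\|H\|,$$
and hence $\|H\|\le4$. Comparing $H(0)$ with its value at the nearest point of the progression in $I$ now proves (18).

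### A.3 The vector $g$ is nearly parallel to $r$

Put $\chi=\delta(\frac14)-\delta(\frac34)=0.01457\ldots$

First, no entry of $r$ is zero. If $r_l=0$, where $l$ is 0 or 1, there are two regular points which differ only in having $\varphi_l=\frac14$ and $\varphi_l=\frac34$. By (15) and (18), $\chi g_l=O(\epsilon)$. But $g_0\ge\frac1{10}$, and if $r_1=0$ then $g_1\ge1$ by (17). Either is a contradiction.

Now choose $j$ with $|r_j|$ largest, and let $i$ be either of the other indices. There is $d\in[\frac12,\frac34]$ with $r_i/2+r_jd\in\mathbb Z$. Take $d=\frac12$ if $r_i$ and $r_j$ have the same parity. Otherwise $|r_j|\ge2$, and we take $d=\frac12+\frac1{2|r_j|}$.

The function $F(t)=\delta(t+d)-\delta(t)$ has Lipschitz constant less than 1, and
$$F(0)>0.057,\qquad F(1-d)<-0.057 .$$
So $F(t)=\chi r_i/r_j$ for some $t$ in $[\frac1{25},\,1-d-\frac1{25}]$.

Let $\varphi$ have $(\varphi_i,\varphi_j)=(\frac14,t)$, with the third coordinate chosen so that $\varphi\in\Sigma$. Obtain $\varphi'$ by changing this pair to $(\frac34,t+d)$. By the choice of $d$, $\varphi'\in\Sigma$. Both points are regular, since $\{i,j\}$ contains 1 or 2.

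By the choice of $t$, we have $r\cdot\delta(\varphi)=r\cdot\delta(\varphi')$. The factor $q$ in (15) therefore cancels from the ratio of their values, and (18) gives $\chi(g_i-g_jr_i/r_j)=O(\epsilon)$. With $\gamma=g_j/r_j$, we conclude that
$$g=\gamma r+O(\epsilon). \tag{19}$$
Hence $N_0=r_1g_2-r_2g_1=O(\epsilon|r_j|)$. As $N_0$ is a non-zero integer,
$$|r_j|=\Omega(1/\epsilon). \tag{20}$$

### A.4 The degree is exponential

Put $z=2^{r\cdot\delta(\Phi(X))}$. By (15) and (19), $z^\gamma q(z)=1+O(\epsilon)$ for all $X$.

Within $\Sigma$ we may move $\varphi_j$ alone through a coset of $\frac1{|r_j|}\mathbb Z$. By (2), $r\cdot\delta$ varies on $\Sigma$ by at least $|r_j|\Delta-\frac12$. By A.2, each of these values is within $D^2/b$ of a value on the orbit. So $\lg z$, being continuous in $X$, covers an interval of length $R=|r_j|\Delta-1$.

Let $n$ be an integer nearest to $\gamma$, and put $\beta=n-\gamma$ and $Z=2^{R/2}$. Rescaling the argument and value of $z^nq(z)$ gives a Laurent polynomial $f$, with exponents $O(D)$, such that
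$$f(w)=w^\beta(1+O(\epsilon))\qquad(1/Z\le w\le Z).$$
In particular $|f|\le2\sqrt Z$ on this interval.

Suppose that $D^2\le\epsilon Z^{1/4}$. Then Appendix B applies, and gives
$$f(Z^{1/4})-f(1)=O(D^2Z^{-1/4})=O(\epsilon).$$
It follows that $\beta R=O(\epsilon)$, and so $\beta r=O(\epsilon)$. By (19), $g-nr=O(\epsilon)$. The last two entries of $g-nr$ are integers, so they vanish. This makes $N_0=0$, contradicting (17).

Hence $D^2>\epsilon Z^{1/4}$, that is, $2m>R/8-\lg(1/\epsilon)$. By (20), $m=\Omega(1/\epsilon)$, which completes the proof of Theorem 2.

## Appendix B: A bound for Laurent polynomials

Let $f$ be a real Laurent polynomial with exponents in $[-d,d]$, where $d\ge1$, and with constant term $f_0$. Suppose that $Z\ge8d^2$ and $|f|\le U$ on $[1/Z,Z]$. We show that on this interval
$$|f(w)-f_0|\le\frac{16d^2U}{Z}\left(w+\frac1w\right). \tag{21}$$

Write $f(w)=f_0+f_+(w)+f_-(1/w)$, where $f_\pm$ are polynomials vanishing at 0. Let $E$ be the larger of the maxima of $|f_+|$ and $|f_-|$ on $[0,Z]$. Markov's inequality gives
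$$|f_\pm(w)|\le2d^2Ew/Z\qquad(0\le w\le Z). \tag{22}$$
In particular $|f_\pm|\le E/4$ on $[0,1]$. Setting $w=1$ gives $|f_0|\le U+E/2$.

If $E>0$, it is attained at some $w\in[1,Z]$, say by $f_+$; the other case is symmetric. Then
$$E\le|f(w)|+|f_0|+|f_-(1/w)|\le2U+\tfrac34E .$$
So $E\le8U$, and (21) follows from (22).
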